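\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\PoS}{\texttt{PoS}}
\newcommand{\PoA}{\texttt{PoA}}
\newcommand{\FI}{\texttt{FI}}
\newcommand{\NI}{\texttt{NI}}
\newcommand{\Pub}{\texttt{Pub}}
\newcommand{\Pri}{\texttt{Pri}}
\newcommand{\exP}{\texttt{exP}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}

\title{The Exact Power of Signaling in Non-Atomic Congestion Games\\ with Bounded Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{power of signaling} (\PoS) is the factor by which one class of signaling schemes outperforms a more restricted one. Nachbar and Xu bounded it by the price of anarchy (\PoA). That bound ignores how much the players do not know. For non-atomic congestion games, we determine the worst-case \PoS{} as a function of this uncertainty.

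Suppose that the state changes only the constant term of each cost function, and by a factor of at most $\kappa$. For every class of cost functions we give an explicit number $\rho_\kappa$ such that all six ratios among full information, public, private and ex-ante private signaling are at most $\min\{\PoA,\rho_\kappa\}$. The bound is tight for each ratio, and stays tight when the benchmark is the better of full and no information. For affine costs, $\rho_\kappa=(2+2\eta)/(2+\eta)<4/3$, where $\eta=\sqrt{1-1/\kappa}$. We prove a parallel theorem for payoff maximization. When the state may change the cost functions arbitrarily, we characterize the worst-case power over full information by a single-resource inequality. For affine costs whose slopes and constant terms both vary by a factor of at most $\kappa$, the worst-case power of private signaling over full information equals $4/3$ exactly when $\kappa\ge 7+4\sqrt3$, and that of public signaling is always below $4/3$.
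\end{abstract}

\section{Introduction}

Selfish players often settle on an inefficient outcome. A \emph{sender} who knows more about the game than they do can improve the outcome by choosing what to tell them \cite{KG11,BM16}. Traffic is a standard example: a navigation service sees road conditions that drivers cannot see \cite{BCKS16,DKM17,GHKK22}. Nachbar and Xu \cite{NX20} asked how large the improvement can be. They compared full information (\FI), optimal public signaling (\Pub), optimal private signaling (\Pri) and optimal ex-ante private signaling (\exP). They proved that the ratio between any two of these, the \emph{power of signaling} (\PoS), is bounded by the worst price of anarchy (\PoA) of the realized games, and that the bound can be attained.

Their bound does not depend on the uncertainty, although uncertainty is the sender's only leverage in a non-atomic congestion game. In their tight routing examples, an edge that is free in one state is expensive in another. If every travel time is known to within ten percent, the bound is still $4/3$ for affine costs. This leads to our question: \emph{how much power does a given amount of uncertainty give the sender?}

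\vspace{3mm}
\noindent{\bf Bounded Uncertainty.} We work with non-atomic congestion games. In our main model, resource $e$ costs $f_e(x)+b_e^\theta$ at load $x$ in state $\theta$. The function $f_e$ is known and comes from an arbitrary class $\cF$. The offset $b_e^\theta$, such as a free-flow travel time, varies across states by a factor of at most $\kappa$. We call $\kappa$ the \emph{spread}. Uncertain offsets are the model of \cite{GHKK22}, and they already make optimal public signaling hard to approximate \cite{BCKS16}.

\vspace{3mm}
\noindent{\bf Characterizations of \PoS.} Our main result, Theorem~\ref{thm:cost}, replaces the bound $\PoA_{\max}$ of \cite{NX20} in this model by
\[
\min\{\PoA_{\max},\ \rho_\kappa(\cF)\},
\]
where $\rho_\kappa(\cF)$ is the classical Pigou bound with one extra term. The new bound is tight for all six ratios, every $\cF$ and every $\kappa$. For affine costs it is $1+\frac12\sqrt{\kappa-1}+O(\kappa-1)$. For polynomials of large degree it is asymptotically a $1-1/\kappa$ fraction of the price of anarchy. At $\kappa=1.1$ it is about $1.13$ instead of $1.33$ for affine costs, and about $1.31$ instead of $2.15$ for quartic costs. Tightness persists against the better of full information and no information (\NI). Thus the stronger benchmark proposed in \cite{NX20} does not reduce the worst-case power of signaling, which answers their question.

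Theorem~\ref{thm:payoff} is the counterpart for payoff maximization with uncertain offsets. For market-sharing payoffs it shows that \FI{} always obtains $3/4$ of the welfare of the best scheme, whatever the spread, although the \PoA{} can approach $1/2$.

We then let the state change the cost functions arbitrarily. Theorem~\ref{thm:general} characterizes the worst-case power of \Pub, \Pri{} and \exP{} over \FI{} for any class of uncertainty sets that is closed under scaling and allows uncertain constant costs. Its tight examples are congestion games that need not be networks. Theorem~\ref{thm:affine} applies it to affine costs with uncertain slopes and offsets. There the worst cases of public and private signaling can differ, which the \PoA{} bound cannot detect.

\vspace{3mm}
The \PoA{} bound for public signaling in routing appears in Bhaskar et al.\ \cite{BCKS16}, and Massicot and Langbort \cite{ML18} give worst-case comparisons of information policies in routing. Ferguson, Brown and Marden \cite{FBM22} bound the benefit of public signals over \NI{} in terms of the amount of uncertainty. Their bound is additive, concerns parallel links, and depends on the size of the network. The closest recent work is by Cheng and Jiang \cite{CJ26}, who determine how far an $\epsilon$-approximate equilibrium can move the social cost under polynomial latencies; the answer has order $\sqrt\epsilon$. The flow that follows a public signal is a $(\kappa^2-1)$-approximate equilibrium of each realized game, so their theorem already yields an $O(\sqrt{\kappa-1})$ bound on the gain from public signaling for such latencies. For affine costs, that bound returns to $4/3$ once $\kappa^2\ge3/2$. It also does not cover private schemes, whose incentive constraints hold only in expectation. Like \cite{CJ26}, we combine two variational inequalities using multipliers, in the tradition of \cite{CSS08,NR10}. A rearrangement argument lets us do so for random flows.

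\section{Preliminaries}

\subsection{Non-Atomic Congestion Games}

There are finitely many resources $e$ and populations $i$. Population $i$ has demand $d_i>0$ and a set $S_i$ of strategies, each of which is a set of resources. In a \emph{routing game}, the strategies are the paths between two nodes of a directed graph. A \emph{flow} $x$ splits each $d_i$ into amounts $x_{i,P}$ for $P\in S_i$, and puts load $x_e$ on resource $e$.

A state $\theta$ is drawn from a commonly known prior with finite support. In the realized game $G^\theta$, resource $e$ has a continuous, non-negative, non-decreasing cost function $c_e^\theta$. Strategy $P$ costs $c_P^\theta(x)=\sum_{e\in P}c_e^\theta(x_e)$, and the total cost is $\sum_e x_ec_e^\theta(x_e)$. A flow is an \emph{equilibrium} if it uses only cheapest strategies. Equilibria exist and all have the same total cost \cite{BMW56}. We fix an equilibrium $y^\theta$ of each $G^\theta$. It satisfies
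\begin{equation}\label{eq:vi}
\sum_e c_e^\theta(y_e^\theta)\,y_e^\theta\le\sum_e c_e^\theta(y_e^\theta)\,z_e\qquad\text{for every flow }z.
\end{equation}
We write $\PoA(G^\theta)$ for the equilibrium cost divided by the minimum cost, and $\PoA_{\max}=\max_\theta\PoA(G^\theta)$.

\subsection{Signaling Schemes and Equilibrium Concepts}

A scheme produces a random flow $x$, jointly distributed with $\theta$. Its cost is the expected total cost.

\vspace{2mm}
\noindent{\bf Public Signaling.} All players see the same signal, and $x$ is an equilibrium for the posterior expected cost functions. The schemes \FI{} and \NI{} reveal the state and nothing, respectively.

\vspace{2mm}
\noindent{\bf Private Signaling.} The sender draws $x$ and recommends $P$ to a random fraction $x_{i,P}/d_i$ of population $i$. Recommendations must be obedient \cite{BM16,KST21}:
\[
\Ex\big[x_{i,P}\,(c_P^\theta(x)-c_Q^\theta(x))\big]\le0\qquad\text{for all $i$ and all }P,Q\in S_i .
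\]

\vspace{1mm}
\noindent{\bf Ex-Ante Private Signaling.} Only the sum of these constraints over $P$ is required, for each $i$ and $Q$ \cite{CCMG20,NX20}. Weighting the summed constraints by $z_{i,Q}/d_i$ gives
\begin{equation}\label{eq:exante}
\sum_e\Ex[c_e^\theta(x_e)\,x_e]\le\sum_e\Ex[c_e^\theta(x_e)]\,z_e\qquad\text{for every deterministic flow }z.
\end{equation}

The cost and the constraints involve finitely many expectations. By Carath\'eodory's theorem, we may therefore assume that all schemes have finite support.

\section{The Power of Signaling under Bounded Uncertainty}

Let $\Phi^1\subseteq\Phi^2\subseteq\Phi^3\subseteq\Phi^4$ be the classes \FI, \Pub, \Pri{} and \exP. Following \cite{NX20}, for $i<j$ we let $\PoS(\Phi^j:\Phi^i)$ be the least cost of a scheme in $\Phi^i$ divided by the least cost of a scheme in $\Phi^j$, with $0/0=1$.

\begin{definition}
Let $\cF$ be a set of continuous, non-negative, non-decreasing functions, and let $1<\kappa<\infty$. A game has \emph{type $(\cF,\kappa)$} if $c_e^\theta(x)=f_e(x)+b_e^\theta$, where $f_e\in\cF\cup\{0\}$ and $0\le b_e^\theta\le\kappa b_e^{\theta'}$ for all $e,\theta,\theta'$. Define
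\begin{equation}\label{eq:rho}
\rho_\kappa(\cF)=\sup\ \frac{yf(y)+B}{yf(y)-x\Delta+B},\qquad \Delta=f(y)-f(x),\qquad B=\frac{(y-x)\Delta}{\kappa-1}.
\end{equation}
The supremum is over $f\in\cF$ and $0\le x<y$ with $\Delta>0$, and is $1$ if there is no such triple.
\end{definition}

With $B=0$, \eqref{eq:rho} is the \emph{Pigou bound} of $\cF$, which is the worst \PoA{} of games with costs in $\cF$ and constant costs \cite{Rou03,CSS08}. So $\rho_\kappa(\cF)$ is at most the Pigou bound, and tends to it as $\kappa\to\infty$. Intuitively, the sender diverts $y-x$ units of traffic from a congested resource, whose cost then falls by $\Delta$. The diverted players stay away only if they fear an uncertain extra cost of $\Delta$. With spread $\kappa$, this requires an offset of $\Delta/(\kappa-1)$ per player, and $B$ is the total of these offsets.

\section{\PoS{} in Cost-Minimization Games}\label{sec:cost}

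\begin{thm}\label{thm:cost}
Every non-atomic congestion game of type $(\cF,\kappa)$ satisfies
\begin{equation}\label{eq:main}
\PoS(\Phi^j:\Phi^i)\le\min\{\PoA_{\max},\ \rho_\kappa(\cF)\}\qquad\text{for all }1\le i<j\le4.
\end{equation}
These bounds are tight. For every $1<r<\rho_\kappa(\cF)$, every $i<j$ and every $\delta>0$, there is a routing game of type $(\cF,\kappa)$ with $\PoA(G^\theta)=r$ for all $\theta$ and $\PoS(\Phi^j:\Phi^i)\ge r-\delta$. For every ratio other than $\PoS(\Pri:\Pub)$, one can take $\delta=0$. All of this remains true if $\Phi^1$ is enlarged to $\{\FI,\NI\}$.
\end{thm}

The classes are nested, \FI{} costs at most $\PoA_{\max}$ times the expected optimum, and no scheme beats the expected optimum. This gives the following fact.

\begin{fact}[\cite{NX20}]\label{fact}
If $i\le i'<j'\le j$, then $\PoS(\Phi^{j'}:\Phi^{i'})\le\PoS(\Phi^j:\Phi^i)\le\PoA_{\max}$.
\end{fact}

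It therefore suffices to bound $\PoS(\exP:\FI)$ by $\rho_\kappa(\cF)$ and to give examples for the three consecutive pairs.

\subsection{One Proof for All Six Upper Bounds}\label{sec:upper}

Assume that $\rho=\rho_\kappa(\cF)$ is finite, and put
\[
\mu=\frac{\rho-1}{\kappa-1},\qquad\lambda=1+\kappa\mu=\rho+\mu .
\]
We first claim that for all $f\in\cF\cup\{0\}$ and $x,y\ge0$,
\begin{equation}\label{eq:point}
\lambda f(y)x+\mu f(x)y\le\lambda f(x)x+\kappa\mu f(y)y .
\end{equation}
With $\Delta=f(y)-f(x)$, this reads $\lambda x\Delta\le\mu y\big((\kappa-1)f(y)+\Delta\big)$. It is clear if $\Delta=0$. If $\Delta<0$, then $x>y$, and it follows from $\lambda\ge\mu$. If $\Delta>0$, then $x<y$, and substituting $\lambda=1+\kappa\mu$ turns it into
\[
x\Delta\le\mu\big((\kappa-1)yf(y)+y\Delta-\kappa x\Delta\big)=(\rho-1)\big(yf(y)-x\Delta+B\big).
\]
This holds by the definition of $\rho$.

Now take any ex-ante private scheme. Fix a resource $e$ and write $c=c_e^\theta$, $X=x_e$ and $Y=y_e^\theta$. We claim that
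\begin{equation}\label{eq:random}
\lambda\,\Ex[c(Y)X]+\mu\,\Ex[c(X)]\,\Ex[Y]\le\lambda\,\Ex[c(X)X]+(\lambda-1)\,\Ex[c(Y)Y].
\end{equation}
The inequality is linear in $c$, so we treat the two parts of $c$ separately. For the offset $b=b_e^\theta$, it reduces to $\mu\,\Ex[b]\,\Ex[Y]\le\kappa\mu\,\Ex[bY]$. This holds because $\Ex[b]\le\kappa b$ in every state.

For $f=f_e$, the left side involves two different couplings of $X$ and $Y$: the actual one and the independent one. Let $X^*$ and $Y^*$ be the quantile functions of $X$ and $Y$, evaluated at the same uniform random variable. By the rearrangement inequality \cite{HLP52}, this coupling maximizes $\Ex[\phi(X)\psi(Y)]$ for all non-decreasing $\phi$ and $\psi$. Hence
\[
\Ex[f(Y)X]\le\Ex[f(Y^*)X^*]\qquad\text{and}\qquad\Ex[f(X)]\,\Ex[Y]\le\Ex[f(X^*)Y^*].
\]
The right side of \eqref{eq:random} for $f$ depends only on the marginals. So \eqref{eq:random} follows by applying \eqref{eq:point} at $(X^*,Y^*)$ and taking expectations.

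Finally, sum \eqref{eq:random} over the resources. Let $C$ be the cost of the scheme and $C_{\FI}$ the cost of \FI. By \eqref{eq:vi} with $z=x$, the first terms on the left sum to at least $\lambda C_{\FI}$. By \eqref{eq:exante} with $z=\Ex[y^\theta]$, the second terms sum to at least $\mu C$. Thus $\lambda C_{\FI}+\mu C\le\lambda C+(\lambda-1)C_{\FI}$, that is, $C_{\FI}\le\rho C$. This proves \eqref{eq:main}.

\begin{remark}
The proof uses only $\Ex[b_e^\theta]\le\kappa\min_\theta b_e^\theta$. Rare large delays are therefore allowed.
\end{remark}

\subsection{Tightness of the Upper Bound for $\PoS(\Pub:\FI)$}\label{sec:pub}

All three examples are built on the same network. Its captive population, and the device of hiding a cheap edge among parallel edges, come from the examples of \cite{NX20}.

\vspace{2mm}
\noindent{\bf Parameters.} Choose $f,x,y$ for which the ratio in \eqref{eq:rho} exceeds $r$. Replace $x$ by a maximizer of $z(f(y)-f(z))$ over $z\in[x,y]$. This does not decrease $x\Delta$ and does not increase $B$, so the ratio still exceeds $r$. Choose units so that $y=f(y)=1$, and write $t\in(0,1)$ for $x$, so that $\Delta=1-f(t)$. Take an integer $M$ so large that the ratio still exceeds $r$ when $\kappa$ is replaced by $k=\kappa-(\kappa-1)/M>1$. We can then choose $w\ge\Delta/(k-1)$ such that
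\[
\frac{V}{V-t\Delta}=r,\qquad\text{where }V=1+(1-t)w,
\]
because this quotient decreases continuously to $1$ as $w$ grows. The choice of $w$ ensures that
\begin{equation}\label{eq:deter}
kw+f(t)\ge w+1 .
\end{equation}

\vspace{1mm}
\noindent{\bf The Network.} The state is a list of independent \emph{keys}, each uniform on $[M]=\{1,\dots,M\}$. A \emph{gate} with weight $a$ and key $I$ consists of $M$ parallel edges. Edge $I$ has constant cost $a$, and the others have constant cost $\kappa a$. For a player who knows nothing about $I$, each edge has expected cost $ka$.

There are origins $o_0,\dots,o_n$ and one destination. Population $0$ has demand $t$ and starts at $o_0$. Its only path is a \emph{shared edge} with cost $f$ from $o_0$ to the destination. Each population $j\in[n]$ has demand $(1-t)/n$ and starts at $o_j$. It has one or more \emph{entry} gates of weight $w$ leading to $o_0$, and one \emph{bypass} gate of weight $w+1$ leading to the destination. This game has type $(\cF,\kappa)$.

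In every state, it is an equilibrium for all of populations $1,\dots,n$ to use cheap entry edges, and the cost is $V$. The cheapest flow with load $z\in[t,1]$ on the shared edge costs $V-z(1-f(z))$. By the choice of $t$, the optimum is $V-t\Delta$, and it is attained when they all use their cheap bypass edges. So $\PoA(G^\theta)=r$ in every state. The three examples differ in how the keys are assigned.

\vspace{2mm}
\noindent{\bf Independent Keys.} Let $n=1$, with entry key $I$ and a separate bypass key $J$. Under \NI, entering costs at most $kw+1$, which is less than the bypass cost $k(w+1)$. So everyone enters, and the cost is $1+(1-t)kw\ge V$. The better of \FI{} and \NI{} thus costs $V$. Now announce $J$ only. By \eqref{eq:deter}, it is an equilibrium for all of population $1$ to use the cheap bypass edge. This is the optimum, so the ratio is $r$ against either benchmark.

\subsection{Tightness of the Upper Bound for $\PoS(\Pri:\Pub)$}\label{sec:pri}

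Here we arrange that information which diverts one population tempts all the others. Let $n\ge2$, with keys $I_1,\dots,I_n$. Population $j$ has bypass key $I_j$, and has one entry gate with key $I_h$ for every $h\ne j$.

Privately tell population $j$ only $I_j$, and recommend its cheap bypass edge. Each of its entry edges then has expected cost $kw$. By \eqref{eq:deter} the scheme is obedient, and it attains the optimum.

Now fix any public signal. Let $q_j\ge1$ be the least posterior expected cost of an edge in a gate of weight $1$ with key $I_j$. Let $z\le1$ be the equilibrium load on the shared edge. Suppose that $f(z)<1$ and that population $j$ uses its bypass. Then for every $h\ne j$,
\[
q_j(w+1)\le q_hw+f(z)<q_h(w+1).
\]
So $q_j$ is strictly the smallest of $q_1,\dots,q_n$. At most one population can have this property, which gives $z\ge1-(1-t)/n$. Whether or not $f(z)<1$, we conclude that $f(z)\ge f(1-(1-t)/n)$. Population $0$ pays $f(z)$, and every other player pays at least $w+f(z)$. Every public scheme therefore costs at least
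\begin{equation}\label{eq:publower}
f\big(1-\tfrac{1-t}{n}\big)+(1-t)w .
\end{equation}
This tends to $V$ as $n\to\infty$, so the ratio tends to $r$.

\subsection{Tightness of the Upper Bound for $\PoS(\exP:\Pri)$}\label{sec:exp}

Let $n=1$, and give the entry and the bypass the same key $I$. Recommending the cheap bypass edge is ex-ante obedient. Indeed, it costs $w+1$, whereas a fixed entry path costs $kw+f(t)$ and a fixed bypass edge costs $k(w+1)$ in expectation. So \exP{} attains the optimum.

Consider any private scheme. Let $x_m$ be the flow on bypass edge $m$, let $\xi_m\in\{1,\kappa\}$ be the multiplier of edge $m$ in both gates, and let $z$ be the load on the shared edge. Obedience against switching from bypass edge $m$ to entry edge $m$ reads
\[
\Ex\big[x_m(\xi_m-f(z))\big]\le0 .
\]
Since $\xi_m\ge1\ge f(z)$, almost surely $f(z)=1$ whenever some $x_m$ is positive. If all $x_m$ vanish, then $z=1$ and again $f(z)=1$. So population $0$ pays $1$ and population $1$ pays at least $w+1$, for a total of at least $V$. The ratio is $r$, and Theorem~\ref{thm:cost} is proved.\qed

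\subsection{Consequences}

\begin{cor}\label{cor:poly}
Let $\cF_p$ be the polynomials of degree at most $p\ge1$ with non-negative coefficients, and let $\eta=\sqrt{1-1/\kappa}$. Then
\begin{equation}\label{eq:poly}
1-\frac1{\rho_\kappa(\cF_p)}=\max_{t\in[0,1]}\frac{t(1-t^p)}{1+(1-t)(1-t^p)/(\kappa-1)} .
\end{equation}
In particular, $\rho_\kappa(\cF_p)$ is strictly below the Pigou bound, and $\rho_\kappa(\cF_1)=\frac{2+2\eta}{2+\eta}$. For fixed $\kappa$ and $p\to\infty$, we have $\rho_\kappa(\cF_p)\sim\eta^2p/\ln p$, whereas the Pigou bound is $\sim p/\ln p$.
\end{cor}

\begin{proof}
Normalize $y=f(y)=1$ and $x=t$. One minus the reciprocal of the ratio in \eqref{eq:rho} is
\begin{equation}\label{eq:gain}
\frac{t\Delta}{1+(1-t)\Delta/(\kappa-1)} .
\end{equation}
This increases with $\Delta$, and $\Delta\le1-t^p$ with equality for the monomial. This gives \eqref{eq:poly}. The maximum is attained in $(0,1)$, where the denominator exceeds $1$, so the Pigou bound is strictly larger. For $p=1$ and $s=(1-t)/t$, the reciprocal of the maximand is $2+1/s+s/\eta^2$, whose minimum is $2+2/\eta$.

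For general $p$, $1/\rho_\kappa$ is the minimum of $(t^{p+1}+1-t+B)/(1+B)$, where $B=(1-t)(1-t^p)/(\kappa-1)$. Taking $t=1-(\ln p)/p$ gives the value $(1+o(1))\ln p/(\eta^2p)$. So the minimizers satisfy $t\to1$ and $t^p\to0$, and there the expression is $(1+o(1))(t^p+(1-t)/\eta^2)$. The minimum of $t^p+(1-t)/\eta^2$ is $(1+o(1))\ln p/(\eta^2p)$. The same computation with $B=0$ gives the Pigou bound.
\end{proof}

The next corollary strengthens the tightness statement of \cite{NX20}. It also shows that any improvement of their bound in terms of $\kappa$ must take the cost functions into account.

\begin{cor}
For every $r>1$, $\kappa>1$ and $i<j$, there is a routing game in which only offsets are uncertain, with spread $\kappa$, and $\PoS(\Phi^j:\Phi^i)=\PoA(G^\theta)=r$ for all $\theta$. This also holds with $\Phi^1=\{\FI,\NI\}$.
\end{cor}

\begin{proof}
Let $f$ be $0$ on $[0,s]$, rise linearly to $1$ on $[s,(1+s)/2]$, and equal $1$ afterwards. At $x=s$ and $y=1$, the ratio in \eqref{eq:rho} exceeds $r$ when $s$ is close to $1$. Use this triple in the three examples. Since $f$ is constant near $1$, the bound \eqref{eq:publower} equals $V$ for large $n$.
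\end{proof}

\section{\PoS{} in Payoff-Maximization Games}

Now resource $e$ pays $u_e^\theta(x)=g_e(x)+b_e^\theta$ to each of its users, and the sender maximizes the total payoff. Let $\cG$ be a set of continuous, non-negative, non-increasing functions. Let $1<\kappa\le\infty$ and $\beta=1/\kappa$. The game has \emph{type $(\cG,\kappa)$} if $g_e\in\cG\cup\{0\}$ and $b_e^\theta\ge\beta b_e^{\theta'}\ge0$ for all $e,\theta,\theta'$. For $\kappa=\infty$, the offsets are arbitrary non-negative numbers.

The incentive constraints, including \eqref{eq:vi} and \eqref{eq:exante}, are reversed. As in \cite{NX20}, \PoS{} and \PoA{} are ratios of payoffs and are at most $1$, and Fact~\ref{fact} is reversed, with $\PoA_{\min}=\min_\theta\PoA(G^\theta)$. Define
\begin{equation}\label{eq:pi}
\pi_\kappa(\cG)=\inf\ \frac{yg(y)+B}{yg(y)+x\Delta+B},\qquad\Delta=g(x)-g(y),\qquad B=\frac{(y-x)\Delta}{1-\beta}.
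\end{equation}
The infimum is over $g\in\cG$ and $0\le x<y$ with $\Delta>0$, and is $1$ if there is no such triple.

\begin{thm}\label{thm:payoff}
Every non-atomic payoff-maximization game of type $(\cG,\kappa)$ satisfies
\[
\PoS(\Phi^j:\Phi^i)\ge\max\{\PoA_{\min},\ \pi_\kappa(\cG)\}\qquad\text{for all }1\le i<j\le4 .
\]
For every $\pi_\kappa(\cG)<r<1$, every $i<j$ and every $\delta>0$, there is a game of this type with $\PoA(G^\theta)=r$ for all $\theta$ and $\PoS(\Phi^j:\Phi^i)\le r+\delta$. For every ratio other than $\PoS(\Pri:\Pub)$, one can take $\delta=0$. All of this remains true if $\Phi^1$ is enlarged to $\{\FI,\NI\}$.
\end{thm}

\subsection{Proof of the Lower Bounds}

Put $\pi=\pi_\kappa(\cG)$, $\mu=(1-\pi)/(1-\beta)$ and $\lambda=1+\beta\mu=\pi+\mu$. For $g\in\cG\cup\{0\}$ and $x,y\ge0$, we have
\[
\lambda g(y)x+\mu g(x)y\ge\lambda g(x)x+\beta\mu g(y)y .
\]
Indeed, with $\Delta=g(x)-g(y)$ this reads $\lambda x\Delta\le\mu y((1-\beta)g(y)+\Delta)$. The case $\Delta\le0$ follows as before from $\lambda\ge\mu$. For $\Delta>0$ it is equivalent to $x\Delta\le(1-\pi)(yg(y)+x\Delta+B)$, which holds by \eqref{eq:pi}.

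Since $g$ is non-increasing, the coupling $(X^*,Y^*)$ of Section~\ref{sec:upper} minimizes both $\Ex[g(Y)X]$ and $\Ex[g(X)Y]$. For the offsets, $\Ex[b]\,\Ex[Y]\ge\beta\,\Ex[bY]$. So \eqref{eq:random} holds for $u_e^\theta$ with the inequality reversed. Let $U$ be the total payoff of an ex-ante private scheme and $U_{\FI}$ that of \FI. Summing over the resources gives $\lambda U_{\FI}+\mu U\ge\lambda U+(\lambda-1)U_{\FI}$, that is, $U_{\FI}\ge\pi U$.

\subsection{Tightness of the Lower Bounds}

Choose $g,x,y$ for which the ratio in \eqref{eq:pi} is below $r$. As before, we may assume that $x$ maximizes $z(g(z)-g(y))$ over $[x,y]$, and that $y=1$. Write $t=x$ and $v=g(1)$. A gate of weight $a$ now pays $a$ on its key edge and $\beta a$ on the other edges. Without information, each edge pays $ka$ in expectation, where $k=\beta+(1-\beta)/M<1$. For large $M$ we can choose $w\ge\Delta/(1-k)$ such that $V/(V+t\Delta)=r$, where $V=v+(1-t)w$. Then
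\begin{equation}\label{eq:deter2}
kw+g(t)\le w+v .
\end{equation}

Use the network of Section~\ref{sec:pub}, with payoff $g$ on the shared edge, entry weight $w$ and bypass weight $w+v$. In every state, entering is an equilibrium with total payoff $V$. The best flow with shared load $z$ earns $V+z(g(z)-v)$. So the optimum is $V+t\Delta$, and the \PoA{} is $r$. By \eqref{eq:deter2}, the public, private and ex-ante schemes of Sections~\ref{sec:pub}--\ref{sec:exp} attain the optimum in their respective examples. It remains to bound the weaker class in each example.
\begin{enumerate}
\item \emph{Independent keys.} Under \NI, entering is an equilibrium because $kw+v\ge k(w+v)$. Its total payoff is $v+(1-t)kw\le V$.
\item \emph{The keys of Section~\ref{sec:pri}.} Given a public signal, let $q_j\le1$ be the largest expected payoff of an edge in a gate of weight $1$ with key $I_j$. If $g(z)>v$ and population $j$ uses its bypass, then $q_j(w+v)\ge q_hw+g(z)>q_h(w+v)$ for all $h\ne j$. This holds for at most one $j$. So the total payoff is at most $g(1-(1-t)/n)+(1-t)w$, which tends to $V$.
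\item \emph{A common key.} Private obedience gives $\Ex[x_m(\xi_mv-g(z))]\ge0$, where now $\xi_m\in\{1,\beta\}$. Since $\xi_mv\le v\le g(z)$, we get $g(z)=v$ almost surely. The total payoff is at most $V$.
\end{enumerate}
This proves Theorem~\ref{thm:payoff}.\qed

\begin{cor}
Let $\cG$ consist of the \emph{market-sharing} payoffs, namely those $g$ for which $xg(x)$ is non-decreasing. Then $\pi_\kappa(\cG)=\frac{2+\eta}{2+2\eta}\ge\frac34$, where $\eta=\sqrt{1-1/\kappa}$.
\end{cor}

\begin{proof}
Normalize $y=1$, $x=t>0$ and $g(t)=1$. One minus the ratio in \eqref{eq:pi} is then \eqref{eq:gain}. Moreover $\Delta\le1-t$, with equality for $g(z)=\min\{1,t/z\}$. The maximization is thus the case $p=1$ of \eqref{eq:poly}, and its value is $\eta/(2+2\eta)$.
\end{proof}

By contrast, let demand $N$ choose between the payoffs $\min\{1,1/z\}$ and $1/N$. The \PoA{} of this game is $1/(2-1/N)$. So for this class, the bound of \cite{NX20} is loose even when the offsets are unrestricted.

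\section{\PoS{} under Arbitrary State Dependence}\label{sec:general}

We return to costs and drop the restriction to offsets. An \emph{uncertainty class} $\cU$ is a family of sets of cost functions with two properties. It is closed under multiplying a set by a positive number, and one of its sets contains two distinct positive constant functions. A game \emph{belongs to} $\cU$ if, for each $e$, a single set in $\cU$ contains all the functions $c_e^\theta$. Every non-atomic congestion game belongs to some uncertainty class.

A \emph{test} is a random triple $(c,X,Y)$ on a finite probability space, where $X,Y\ge0$ and $c$ takes values in a single set of $\cU$. For a test, put $A=\Ex[c(Y)Y]$, $D=\Ex[c(X)X]$ and
\begin{gather*}
\gamma_1=\Ex[c(Y)X]-A,\qquad\gamma_2=\Ex[c(Y)]\,\Ex[X]-A,\qquad\gamma_3=\Ex[c(Y)]\,\Ex[Y]-A,\\
\gamma_4=\Ex[c(X)]\,\Ex[Y]-D,\qquad\gamma_5=\Ex[c(X)]\,\Ex[X]-D .
\end{gather*}
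Let $\rho^*(\cU)$ be the infimum of all $\rho$ for which there are $\mu_1,\dots,\mu_5\ge0$ such that
\begin{equation}\label{eq:smooth}
A+\sum_{l=1}^5\mu_l\gamma_l\le\rho D\qquad\text{for every test}.
\end{equation}
Define $\rho^{\rm pub}(\cU)$ in the same way, using only the tests in which $X$ is deterministic. Both numbers are at least $1$, as the test with $c$ a positive constant and $X=Y=1$ shows. Both are at most the Pigou bound $\alpha$ of the functions involved: take $\rho=\mu_1=\alpha$ and all other multipliers zero.

\begin{thm}\label{thm:general}
Over the non-atomic congestion games that belong to an uncertainty class $\cU$,
\[
\sup\PoS(\Pri:\FI)=\sup\PoS(\exP:\FI)=\rho^*(\cU),\qquad\sup\PoS(\Pub:\FI)=\rho^{\rm pub}(\cU).
\]
In particular, all six ratios are at most $\min\{\PoA_{\max},\rho^*(\cU)\}$.
\end{thm}

The passage from a single-resource inequality to a cyclic tight instance is modeled on Roughgarden's treatment of smoothness \cite{Rou15}.

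\begin{proof}
\emph{Upper bounds.} Given an ex-ante private scheme, consider the tests $(c_e^\theta,x_e,y_e^\theta)$. Each $\gamma_l$ has a non-negative sum over $e$. For $l=1,2,3$, this is \eqref{eq:vi} with $z=x$, $\Ex[x]$ and $\Ex[y^\theta]$. For $l=4,5$, it is \eqref{eq:exante} with $z=\Ex[y^\theta]$ and $\Ex[x]$. Summing \eqref{eq:smooth} shows that \FI{} costs at most $\rho$ times as much as the scheme. For a public scheme, apply this argument conditionally on each signal, which makes $x$ deterministic.

\emph{Finding a list of tests.} Fix $0<r<\rho^*(\cU)$. By closure under scaling, the sums of the vectors $(A-rD,\gamma_1,\dots,\gamma_5)$ over finite lists of tests form a convex cone. We claim that this cone meets the open positive orthant. Otherwise, separation gives a nonzero vector $(\mu_0,\dots,\mu_5)\ge0$ with $\mu_0(A-rD)+\sum_{l\ge1}\mu_l\gamma_l\le0$ for every test. Since $r<\rho^*(\cU)$, we must have $\mu_0=0$.

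To rule this out, let $c$ be uniform on two constants, the smaller of which is $1$, and let $\bar c>1$ be its mean. Let $Z$ be $2$ when $c=1$, and $0$ otherwise. The tests $(c,Z,0)$ and $(c,0,Z)$ have
\[
\gamma=(1,\ \bar c,\ 0,\ -1,\ \bar c-1)\qquad\text{and}\qquad\gamma=(-1,\ -1,\ \bar c-1,\ \bar c,\ 0).
\]
For $1<s<\bar c$, adding $s$ times the first vector to the second gives a strictly positive vector. This is a contradiction, and the claim follows. For $\rho^{\rm pub}$, the coordinate $\gamma_5$ vanishes identically and we omit it. The same argument then works with the first test replaced by $(1,1,0)$.

We thus have a list of tests $\tau$ with $\sum A>r\sum D$ and $\sum\gamma_l>0$ for all $l$, except that $\gamma_5=0$ in the public case. By continuity, we may assume that all values of $X$ and $Y$ lie in $\{0,\delta,\dots,N\delta\}$ for some $\delta>0$ and some integer $N$, with deterministic $X$ remaining deterministic.

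\emph{The game.} Let $\Omega_\tau$ be the probability space of test $\tau$. The state is a uniform pair $(I_1,I_2)\in[M]^2$. For $h\in\{1,2\}$, write $\bar h=3-h$. There is a resource $(h,\tau,\omega,\nu)$ for each $h$, each $\tau$, each $\omega\in\Omega_\tau^M$ and each $\nu\in\mathbb Z_N$. Its cost function is the function that $c$ takes at $\omega_{I_h}$, multiplied by the product probability of $\omega$. So the game belongs to $\cU$. For each $h$ and each $a\in\mathbb Z_N$, there is a population $(h,a)$ with demand $\delta$. For each $m\in[M]$, it has the two strategies
\begin{align*}
P_m&=\{(h,\tau,\omega,a+\nu):\ \text{all }\tau,\omega,\text{ and }1\le\nu\le X(\omega_m)/\delta\},\\
Q_m&=\{(\bar h,\tau,\omega,a+\nu):\ \text{all }\tau,\omega,\text{ and }1\le\nu\le Y(\omega_m)/\delta\}.
\end{align*}
Below, the costs of strategies are multiplied by $\delta$, and sums run over the list of tests.

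Suppose that every population $(h,a)$ plays $Q_{I_{\bar h}}$. Then resource $(h,\tau,\omega,\nu)$ has load $Y(\omega_{I_h})$. The coordinates of $\omega$ are independent, so the strategy in use costs $\sum A$, the strategy $P_{I_h}$ costs $\sum(A+\gamma_1)$, every other $P_m$ costs $\sum(A+\gamma_2)$, and every other $Q_m$ costs $\sum(A+\gamma_3)$. This flow is therefore an equilibrium in each state, and \FI{} costs $2N\sum A$.

Now tell population $(h,a)$ only $I_h$, and recommend $P_{I_h}$. Resource $(h,\tau,\omega,\nu)$ then has load $X(\omega_{I_h})$. The recommended strategy costs $\sum D$, and every other $P_m$ costs $\sum(D+\gamma_5)$. Each $Q_m$ costs $\sum(D+\gamma_4)$ unless $m=I_{\bar h}$, an event of conditional probability $1/M$. Since $\sum\gamma_4>0$ and costs are non-negative, the scheme is obedient for large $M$. It costs $2N\sum D$, so $\PoS(\Pri:\FI)>r$. If every $X$ is deterministic, all the $P_m$ coincide and this flow is an equilibrium under \NI. In that case $\PoS(\Pub:\FI)>r$.
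\end{proof}

We evaluate this characterization for affine costs in Appendix~\ref{app:affine}, with the following result.

\begin{thm}\label{thm:affine}
Fix $1<\kappa<\infty$. Consider the non-atomic congestion games with affine costs in which each slope and each offset varies across states by a factor of at most $\kappa$. Over these games,
\[
\sup\PoS(\Pub:\FI)=1+\frac{1}{1+\sqrt{\frac{4\kappa}{\kappa-1}-\frac1{4\kappa}}}<\frac43 .
\]
The common supremum of $\PoS(\Pri:\FI)$ and $\PoS(\exP:\FI)$ is less than $4/3$ if $\kappa<7+4\sqrt3$, and equals $4/3$ otherwise.
\end{thm}

\section{Discussions and Future Work}

In non-atomic congestion games with uncertain offsets, the worst-case power of signaling is determined by the cost functions and the spread, and the price of anarchy of the cost class is its limit as the spread grows. Algorithmically, full information is a $\rho_\kappa(\cF)$-approximation to the optimal public, private and ex-ante private schemes at once.

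Several questions remain. Our examples use several populations and many states. Single-commodity networks can behave differently: with affine costs and uncertain offsets on a series-parallel network, \FI{} is an optimal public scheme \cite{GHKK22}. It would be useful to know the exact bounds for such restricted networks, or for a fixed number of states. Under arbitrary state dependence, we have determined only the three ratios that involve \FI, and we do not know whether networks attain them. Finally, in atomic games a sender can gain by correlating the players even when the state is known. A bound for those games would have to account for both sources of power.

\appendix

\section{Affine Costs with Uncertain Slopes}\label{app:affine}

We prove Theorem~\ref{thm:affine} by applying Theorem~\ref{thm:general}. The uncertainty class consists of the sets $\{ax+b:\ a_0\le a\le\kappa a_0,\ b_0\le b\le\kappa b_0\}$ with $a_0,b_0\ge0$. Put $H=(\kappa+1)^2/(4\kappa)$.

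For the upper bounds, take $\mu_1=\lambda$, $\mu_4=\mu$, $\rho=\lambda-\mu$, and all other multipliers zero. Then \eqref{eq:smooth} becomes \eqref{eq:random}. As in Section~\ref{sec:upper}, it holds for the offset whenever $\lambda\ge1+\kappa\mu$.

For the part $c(x)=ax$ with $a>0$, normalize $\Ex[a]=1$. Put $h=1/a$ and $\langle X,Y\rangle=\Ex[aXY]$. Then $\|1\|=\langle1,h\rangle=1$. Also $\|h\|^2=\Ex[a]\,\Ex[1/a]\le H$ by the Kantorovich inequality. Equality holds when $a$ is uniform on two values with ratio $\kappa$; call this distribution \emph{extremal}. Inequality \eqref{eq:random} now reads
\begin{equation}\label{eq:quad}
\lambda\langle X,Y\rangle+\mu\langle1,X\rangle\langle h,Y\rangle\le\lambda\|X\|^2+(\lambda-1)\|Y\|^2 .
\end{equation}

For the lower bounds, we use the following observation. If a non-negative combination of the vectors $(A,D;\gamma_1,\dots,\gamma_5)$ of tests, or of limits of such vectors, has $D>0$ and all $\gamma_l\ge0$, then every feasible $\rho$ in \eqref{eq:smooth} is at least $A/D$. Two such vectors are
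\[
T_X=(0,1;\ 1,1,0,-1,0)\qquad\text{and}\qquad T_Y=(1,0;\ -1,-1,\kappa-1,\kappa,0).
\]
The first comes from the test $(1,1,0)$. For the second, let $X=0$, let $(c,Y)$ be $(1,1/\epsilon)$ with probability $\epsilon$ and $(\kappa,0)$ otherwise, and let $\epsilon\to0$. In both cases $X$ is deterministic.

\vspace{2mm}
\noindent{\bf Public Signaling.} For deterministic $X$, the left side of \eqref{eq:quad} is $X\langle\lambda+\mu h,Y\rangle$. By the Cauchy--Schwarz and AM--GM inequalities, \eqref{eq:quad} holds if
\begin{equation}\label{eq:pubcond}
\lambda^2+2\lambda\mu+\mu^2H=4\lambda(\lambda-1).
\end{equation}
Set $\lambda=1+\kappa\mu$. Then \eqref{eq:pubcond} becomes $(3\kappa^2-2\kappa-H)\mu^2+2(\kappa-1)\mu=1$. Take its positive root. Since $\rho-1=(\kappa-1)\mu$, we obtain
\[
\Big(\frac1{\rho-1}-1\Big)^2=1+\frac{3\kappa^2-2\kappa-H}{(\kappa-1)^2}=\frac{4\kappa}{\kappa-1}-\frac1{4\kappa}>4 .
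\]
So $\rho$ is the value stated in the theorem, and it is an upper bound.

For the matching lower bound, take $a$ extremal, $X=1$ and $Y=(\lambda+\mu h)/(2\kappa\mu)$. By \eqref{eq:pubcond}, $A=\lambda/(\kappa\mu)$ and both sides of \eqref{eq:quad} equal $2\lambda$. Moreover,
\[
\gamma_1=\gamma_2=-\frac{\rho}{2\kappa\mu}<0,\qquad\gamma_1+\gamma_4=-\frac{2\kappa-1-H}{2\kappa}<0,\qquad\gamma_5=0 .
\]
Also $\gamma_3=\Ex[aY]\,\Ex[Y]-\Ex[aY\cdot Y]\ge0$, because $aY$ increases with $a$ while $Y$ decreases. Let $q=-(\gamma_1+\gamma_4)/(\kappa-1)>0$, and add $qT_Y+(q-\gamma_1)T_X$ to the vector of this test. The result has $\gamma_1=\gamma_2=\gamma_4=\gamma_5=0$ and $\gamma_3\ge0$. All three summands satisfy $A+\lambda\gamma_1+\mu\gamma_4=\rho D$, so the result has $A/D=\rho$.

\vspace{2mm}
\noindent{\bf Private Signaling.} On the span of $1$ and $h$, in an orthonormal basis that starts with $1$, the bilinear form on the left of \eqref{eq:quad} has matrix
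\[
\begin{pmatrix}\lambda+\mu&\mu\sqrt{\|h\|^2-1}\\0&\lambda\end{pmatrix}.
\]
On the orthogonal complement it is $\lambda$ times the inner product. (If $h=1$, only the first entry of the matrix is present.) The norm of the form is therefore at most
\[
L=\tfrac12\Big(\sqrt{(2\lambda+\mu)^2+\mu^2(H-1)}+\mu\sqrt H\Big),
\]
and \eqref{eq:quad} holds if $L\le2\sqrt{\lambda(\lambda-1)}$. Put $\psi=(1+\sqrt H)/2$. For $\lambda=\frac43+s\mu$ and $\mu\to0$,
\[
L=\lambda+\psi\mu+O(\mu^2),\qquad2\sqrt{\lambda(\lambda-1)}=\lambda+\tfrac32s\mu+O(\mu^2).
\]
Now $\psi<3/2$ is equivalent to $H<4$, that is, to $\kappa<7+4\sqrt3$. In this case choose $s\in(2\psi/3,1)$. For small $\mu>0$, we then have $L\le2\sqrt{\lambda(\lambda-1)}$, $\lambda\ge1+\kappa\mu$ and $\rho=\lambda-\mu<4/3$.

Suppose instead that $\psi\ge3/2$. Take $a$ extremal, $Y=1+h/\sqrt H$ and $X=Y/2$. Then $\|Y\|^2=2+2/\sqrt H$ and $\langle1,Y\rangle\langle h,Y\rangle=\psi\|Y\|^2$. After scaling so that $A=1$, the vector of this test is
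\[
\Big(1,\ \tfrac14;\ -\tfrac12,\ \tfrac\psi2-1,\ \psi-1,\ \tfrac\psi2-\tfrac14,\ \tfrac{\psi-1}4\Big).
\]
Adding $\frac12T_X$ makes every $\gamma_l$ non-negative and gives $A/D=4/3$. The Pigou bound of affine costs is $4/3$, so the supremum is exactly $4/3$.\qed

\end{document}
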